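# Counting the pivots of superbasic purification for linear programs with bounded variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superbasic purification converts an interior optimal solution of a linear programming (LP) problem into a basic one. It moves one non-basic variable at a time and pivots whenever a basic variable blocks. Andersen and Ye bound its pivots by the number of variables. We study how far the best choices can reduce this count for problems with $m$ equality constraints and $n$ bounded variables, started at the midpoint of the bounds. For a Gaussian constraint matrix with $m$ large and $n\ge 2m$, we prove that with high probability every run makes at least $n-m-O(n\ln n/\ln^3m)$ pivots. This holds simultaneously for all initial bases, orders and directions, so no rule has a pivot bound polynomial in $m$ and $\ln n$. It remains true if basis exchanges that leave the solution unchanged are allowed and counted as pivots. With such exchanges, we show that every constraint matrix admits a run from the midpoint with $\exp(O(\ln^3m))$ pivots. In this setting the worst case of the best rule is therefore $\exp(\Theta(\ln^3m))$.

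## 1 Introduction

Most LP codes follow an interior-point solve with a cross-over to an optimal basis. This step was once a small part of the solution time. In Rothberg's recent experiments [17], its cost often grows faster with problem size than that of the interior-point iterations. In this paper we consider how many pivots it requires.

The following approaches are closest to our work.

- Megiddo [14] gave a strongly polynomial procedure that obtains an optimal basis from an optimal primal-dual pair. Bixby and Saltzman [5] developed it into a practical superbasic procedure.
- Andersen and Ye [1] applied purification to an approximate problem built from an interior-point iterate. Each step of their superbasic procedure either moves a variable to its bound or pivots it into the basis. They bound the pivots by charging one to every step.
- Beling and Megiddo [4] accelerated the linear algebra by fast matrix multiplication. Ge et al. [7] and Liu and Lu [11] proposed cross-over methods based on cost perturbations and first-order directions.

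Charging a pivot to every step looks wasteful when there are far more variables than equality constraints. Any two bases are at most $m$ exchanges apart, and the procedure may choose its initial basis, the order of the variables, and the bound to which each is sent. One might expect good choices to need a number of pivots polynomial in $m$ and $\ln n$.

Our goal is to show that this is false and to find the correct growth rate. We treat problems with two-sided bounds, started at the midpoint of the bounds. For a Gaussian matrix with $n\ge2m$ and $\ln n=o(\ln^3m)$, with high probability every run makes $n-m-o(n)$ pivots (Theorem 3.1). The range is sharp: once $\ln n$ exceeds a large constant times $\ln^3m$, some run makes only $o(n)$ pivots (Theorem 4.2). If exchanges without a move are permitted, $\exp(O(\ln^3m))$ pivots suffice for every matrix (Theorem 4.1).

We know of no earlier superpolynomial lower bound in $m$ that covers all purification rules. Simplex lower bounds in the tradition of Klee and Minty [8] concern particular rules. Bach et al. [2] obtained a bound for all rules of the active-set method, but for a nonlinear objective.

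The lower bound rests on two ideas. First, a displacement made in few steps is an approximate null vector of the basis. Apart from a few directions, such a vector fits within the bounds only if its length is $O(\sqrt{m/\ln m})$. Second, moves without pivots cause fluctuations on $\Omega(\ln m)$ time scales. We separate the scales by a Haar expansion, as in Roth's method in discrepancy theory [16]. The probability that all the fluctuations are small enough is $\exp(-\Omega(\ln^3m))$ per move, whereas a rule has only $n^{O(1)}$ choices per step.

Section 2 defines the procedure and collects known results. Section 3 proves the lower bound, Section 4 proves the upper bounds, and Section 5 discusses their scope.

## 2 Technical review

Let $A\in R^{m\times n}$ have rank $m$ and columns $a_j$. Let $e$ be the vector of ones, and let $\|\cdot\|$ be the Euclidean or spectral norm. We consider

$$\min\ 0\quad\text{s.t.}\quad Ax=0,\quad -e\le x\le e. \tag{1}$$

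The starting solution is $x=0$, the analytic center of the optimal face. After shifting and scaling, any feasibility problem with two-sided bounds that is started at their midpoint has this form. A basis is a set $B$ of $m$ indices with $A_B$ non-singular.

**Algorithm 2.1**

1. *Choose a basis $B$ and set $x=0$.*
2. *While some $j\notin B$ has $|x_j|<1$, perform one of the following steps.*
   - *Push. Choose such a $j$ and one of its bounds. Move $x_j$ towards that bound, adjusting $x_B$ to keep $Ax=0$. If the bound cannot be reached feasibly, stop at the last feasible point and replace a blocking index of $B$ by $j$.*
   - *Exchange. Replace one index of $B$ to obtain another basis, leaving $x$ unchanged.*

A *run* is any terminating execution, and a *pivot* is any step that changes $B$. A run without exchanges has exactly $n-m$ steps.

With $x^+=e+x$ and $x^-=e-x$, the constraints take the standard form

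$$Ax^+=Ae,\quad x^++x^-=2e,\quad x^+,x^-\ge0. \tag{2}$$

A basis of (2) contains at least one of $x_j^+,x_j^-$ for every $j$. It contains both for $m$ indices, and these form a basis of (1). The procedure of [1, Algorithm 4.2] decreases a positive non-basic variable, which is a push. Its initial basis determines the direction of each push. Thus its runs from bases of (2) are precisely the runs of Algorithm 2.1 without exchanges. It may also start with artificial variables, fixed at zero, in the basis. Our lower bound covers that case too.

A *Gaussian* matrix has independent $N(0,1)$ entries. We use the following results.

**(F1)** (Szarek [18].) There are absolute constants $c_1,C_1>0$ such that, for $1\le k\le m/2$, the $k$th smallest singular value of a Gaussian $m\times m$ matrix lies in $[c_1k/\sqrt m,\ C_1k/\sqrt m]$ with probability at least $1-C_1\exp(-c_1k^2)$.

**(F2)** (See [6].) For $q\le m$, all singular values of a Gaussian $m\times q$ matrix are within $\sqrt q+t$ of $\sqrt m$ with probability at least $1-2\exp(-t^2/2)$.

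**(F3)** (Lee et al. [9].) Given a matrix $W$, let $\gamma$ be the largest sum of the singular values of $P^{1/2}WQ^{1/2}$ over nonnegative diagonal $P,Q$ of trace one. Then $W=UZ$, where the rows of $U$ have norm at most $\gamma$ and the columns of $Z$ have norm at most one.

**(F4)** (Bárány and Grinberg [3].) A finite sequence of vectors of norm at most $\eta$ in an $m$-dimensional normed space can be given signs so that all partial sums have norm at most $2m\eta$.

**(F5)** (A case of the inequality of Vapnik and Chervonenkis [19].) Let $A$ be Gaussian and $n\ge m^4$. With probability tending to one as $m\to\infty$, for all unit vectors $u$ and all $t\ge0$, the fraction of columns with $|u^Ta_j|>t$ is within $n^{-1/3}$ of $\Pr(|N(0,1)|>t)$.

## 3 A lower bound for every rule

Throughout this section $\ell=\ln m$, and $m$ exceeds a sufficiently large absolute constant.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $A$ be a Gaussian $m\times n$ matrix with $m$ sufficiently large and $n\ge2m$. With probability at least $1-\exp(-m)$, every run of Algorithm 2.1 makes at least*

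$$n-m-\frac{Cn\ln n}{\ln^3m} \tag{3}$$

*pivots. On the same event, (3) holds for [1, Algorithm 4.2] applied to (2) from $x^+=x^-=e$, for every order and every initial basis, with or without artificial variables.*

We may assume $\ln n\le\ell^3$, since otherwise (3) is negative for $C\ge1$.

### 3.1 Square submatrices

Put $r=\lceil m^{0.1}\rceil$. We call an $m\times m$ matrix $H$ *regular* if it has two properties.

(R1) For $m^{0.55}\le k\le m/2$, its $k$th smallest singular value is at most $C_1k/\sqrt m$.

(R2) There is a subspace $E(H)$ of dimension at most $r$ such that

$$\|z\|_\infty\le2\ \text{ and }\ \|Hz\|\le m^{0.81}\quad\Longrightarrow\quad \operatorname{dist}(z,E(H))\le25\sqrt{m/\ell}.$$

Allowing the exceptional subspace $E(H)$ makes the failure probability small enough for a union bound over all bases.

**Lemma 3.1** *A Gaussian $m\times m$ matrix is regular with probability at least $1-\exp(-m^{1.04})$.*

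**Proof:** By (F1), property (R1) fails with probability at most $\exp(-m^{1.05})$.

Let $q=\lceil m^{0.9}\rceil$, and let $V$ be spanned by the right singular vectors of the $q$ smallest singular values. By (F1), except with probability $\exp(-m^{1.05})$, every $z$ in the hypothesis of (R2) satisfies

$$\|z\|_\infty\le2,\qquad \operatorname{dist}(z,V)\le m^{0.41}/c_1. \tag{4}$$

Call $V$ *bad* if no subspace of dimension at most $r$ is within $25\sqrt{m/\ell}$ of every vector satisfying (4).

The subspace $V$ is uniformly distributed, so we may realize it as the range of a Gaussian $m\times q$ matrix $G$. Let $\mathcal E$ be the event that all singular values of $G$ lie in $[\sqrt m/2,2\sqrt m]$. It has probability at least $1/2$ by (F2), and it is independent of $V$ by rotational invariance. Hence

$$\Pr(V\text{ is bad})\le2\Pr(V\text{ is bad and }\mathcal E).$$

Fix a $1/(2\sqrt m)$-net of the ball of radius 4 in $R^q$ with at most $m^q$ points. Call a net point $\alpha$ *flat* if at most $m^{0.84}$ components of $G\alpha$ exceed 3 in absolute value. On $\mathcal E$, the projection onto $V$ of a vector $z$ satisfying (4) has a preimage in this ball. Thus $\|z-G\alpha\|\le m^{0.42}$ for some net point $\alpha$, and this point is flat.

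Choose flat points $\alpha_1,\alpha_2,\ldots$ for as long as possible, each at distance more than $12/\sqrt\ell$ from the span of its predecessors. On $\mathcal E$, the image under $G$ of their span is within

$$m^{0.42}+24\sqrt{m/\ell}\le25\sqrt{m/\ell}$$

of every vector satisfying (4). If $V$ is bad, at least $r$ points are therefore chosen.

Now fix $r$ net points with this separation. Given $G\alpha_1,\ldots,G\alpha_{i-1}$, the components of $G\alpha_i$ are independent normal variables with standard deviation at least $12/\sqrt\ell$. Whatever its mean, each exceeds 3 in absolute value with probability at least

$$\Pr(N(0,1)>\sqrt\ell/4)\ge m^{-0.04}.$$

By Chernoff's inequality, $\alpha_i$ is flat with conditional probability at most $\exp(-m^{0.96}/8)$. Consequently

$$\Pr(V\text{ is bad})\le2m^{qr}\exp(-rm^{0.96}/8)\le\exp(-m^{1.05}).$$

Adding the three failure probabilities proves the lemma. $\square$

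### 3.2 Paths with many direct steps

We need only a few features of a run. A *path* consists of feasible solutions $x^0,x^1,\ldots$ of (1), sets $B^0,B^1,\ldots$ of at most $m$ indices, and indices $j_1,j_2,\ldots$, such that

- $x^t-x^{t-1}$ is supported on $B^{t-1}\cup\{j_t\}$, and
- $B^t$ is obtained from $B^{t-1}\cup\{j_t\}$ by deleting at most two indices.

The point $x^0$ is arbitrary. Step $t$ is *direct* if $j_t$ belongs to none of the sets $B^s$, and component $j_t$ changes by $\pm1$ at step $t$ and is unchanged at every other step. We then call $j_t$ a direct index.

**Proposition 3.1** *There is an absolute constant $C_0$ such that the following holds for Gaussian $A$ with $2m\le n\le\exp(\ell^3)$. With probability at least $1-\exp(-m)$, every path of at most $m$ steps has fewer than $\delta m$ direct steps, where $\delta=C_0\ln n/\ell^3$.*

**Proof:** Note that $\delta\ge C_0/\ell^2$. By Lemma 3.1, (F2) with $t=1.5\sqrt m$, and a union bound, the following event has probability at least $1-\frac12\exp(-m)$:

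$$A_B\text{ is regular whenever }|B|=m,\qquad \|A_J\|\le3\sqrt m\text{ whenever }|J|\le m^{0.61}. \tag{5}$$

Assume (5), and take a path of at most $m$ steps with at least $\delta m$ direct steps. We first derive inequalities that its direct columns must satisfy. We then bound their probability.

*Groups and windows.* The *scales* are the powers of two in $[m^{0.55},m^{0.6}]$. Let $K$ be the largest scale and $L\ge\ell/16$ the number of scales.

Divide the direct steps into consecutive groups of $K$, discarding any remainder. There are at least $\delta m/(2K)$ groups. The *extent* of a set of consecutive direct steps consists of all steps from its first member to its last. A group is *short* if its extent has at most $4K/\delta$ steps. The extents of the groups are disjoint, so at least $\delta m/(4K)$ groups are short.

For each scale $\tau$, divide every short group into consecutive *windows* of $\tau$ direct steps. We write $\tau_I$ for the scale of a window $I$ and use it as the weight of $I$. The windows of one group have total weight $KL$.

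To each short group or window we attach the set $B^t$ in force just before its first step. If necessary, we enlarge this set to size $m$ by adding the smallest available non-direct indices. This is possible because $n\ge2m$.

*The displacements in a group.* Fix a short group with attached set $B$. Number its direct steps $0,\ldots,K-1$. Suppose that step $i$ changes component $d_i$ by $s_i\in\{-1,1\}$. Let $z^i$ be the solution after this step minus the solution just before the group. Then $Az^i=0$ and $\|z^i\|_\infty\le2$.

Outside $B$, the vector $z^i$ has at most $4K/\delta\le m^{0.61}$ nonzero components. Hence (5) gives

$$\|A_Bz^i_B\|\le6m^{0.805}\le m^{0.81}.$$

Regard $E=E(A_B)$ as a subspace of $R^n$ by appending zeros. By (R2),

$$\operatorname{dist}(z^i,E)\le25\sqrt{m/\ell}+2m^{0.305}\le26\sqrt{m/\ell}. \tag{6}$$

For a window $I$ with first half $I^-$ and second half $I^+$, define

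$$h_I=\frac1{\tau_I}\Big(\sum_{i\in I^+}z^i-\sum_{i\in I^-}z^i\Big).$$

The Haar vectors $(1_{I^+}-1_{I^-})/\sqrt{\tau_I}$ are orthonormal in $R^K$. Applying Bessel's inequality to the projections of the $z^i$ onto $E^\perp$, we obtain from (6)

$$\sum_I\tau_I\operatorname{dist}(h_I,E)^2\le26^2Km/\ell. \tag{7}$$

Call $I$ *good* if its extent has at most $16\tau_I/\delta$ steps and

$$\operatorname{dist}(h_I,E)\le208\sqrt m/\ell. \tag{8}$$

At each scale, the windows whose extent is too long have weight at most $K/4$. By (7), the windows violating (8) have total weight at most $K\ell/64\le KL/4$. The good windows of the group therefore have weight at least $KL/2$. Summing over the short groups gives

$$\sum_{I\text{ good}}\tau_I\ge\delta m\ell/128. \tag{9}$$

*The inequality imposed by a good window.* Let $I=\{p,\ldots,p+\tau-1\}$ be good, with attached set $B_I$. Component $d_i$ of $z^{i'}$ is $s_i$ for $i'\ge i$ and zero otherwise. Hence component $d_i$ of $h_I$ is $s_i\phi_I(i)$, where

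$$\phi_I(i)=\begin{cases}\min(i-p,\ p+\tau-i)/\tau,&i\in I,\\0,&i\notin I.\end{cases}$$

All other direct components of $h_I$ vanish.

Let $N_I$ consist of $B_I$ and the non-direct indices $j_t$ that occur in the extent of $I$. Every other non-direct component is constant throughout this extent, so it vanishes in $h_I$. Let $M_I$ be $A$ with the columns outside $N_I$ replaced by zero. The equation $Ah_I=0$ becomes

$$g_I:=\sum_i\phi_I(i)s_ia_{d_i}=-M_Ih_I. \tag{10}$$

Put $k=\lfloor c\tau\ell^2\rfloor$, where $c>0$ is a small absolute constant fixed below. Consider the vectors $u$ that satisfy three conditions:

- $u$ is in the span of the left singular vectors of $A_{B_I}$ for its $k$ smallest singular values;
- $u^Ta_j=0$ for $j\in N_I\setminus B_I$;
- $u$ is orthogonal to $M_IE$.

They form a subspace of dimension at least $k-16\tau/\delta-r$. This is at least $\lceil k/2\rceil$ when $C_0$ is large in terms of $c$. Choose a subspace of it of dimension $\lceil k/2\rceil$, and let $\Pi_I$ be the orthogonal projection onto that subspace.

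By (R1), each unit vector $u$ in the range of $\Pi_I$ has $\|M_I^Tu\|\le C_1k/\sqrt m$. Also, $M_I^Tu$ is orthogonal to $E$. Thus (8) and (10) give

$$\|\Pi_Ig_I\|\le208C_1k/\ell. \tag{11}$$

*The probability of these inequalities.* The *record* of the path consists of the sets $B^t$, the indices $j_t$, the direct steps with their signs, and the list of good windows. There are at most $n^{10m}$ records.

Fix a record satisfying (9), and condition on all its non-direct columns. We do not condition on (5). We may assume that the attached square submatrices are regular, since otherwise the record cannot occur together with (5). These submatrices and the matrices $M_I$ involve only non-direct columns. The subspaces $E$ and the projections $\Pi_I$ are therefore now fixed, while the direct columns remain independent Gaussian vectors.

Expose the vectors $g_I$ of the good windows in order of non-increasing scale. Different groups involve different columns. Within a group, every function $\phi_{I'}$ exposed before $\phi_I$ is affine on $I$. Indeed, either $I'$ is disjoint from $I$, or $I$ lies in one half of $I'$.

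Let $\omega$ take the values $-1,1,1,-1$ on the four quarters of $I$ and vanish elsewhere. It is orthogonal to every function that is affine on $I$. Moreover $\|\omega\|^2=\tau$ and $\omega^T\phi_I=\tau/8$. The squared distance of $\phi_I$ from the span of the earlier functions is thus at least $\tau/64$. It follows that, given the earlier vectors, $g_I$ is normal with covariance $v$ times the identity, for some $v\ge\tau/64$.

A normal vector in $R^d$ with this covariance and any mean lies in a given ball of radius $R$ with probability at most $(3R^2/(vd))^{d/2}$. To see this, multiply its maximum density by the volume of the ball. For $d=\lceil k/2\rceil$ and the radius in (11),

$$\frac{3R^2}{vd}\le384(208C_1)^2c.$$

Fix $c$ so that the right side is at most $\exp(-4)$. Then (11) has conditional probability at most $\exp(-k)\le\exp(-c\tau\ell^2/2)$. By (9), all the inequalities (11) of the record hold with probability at most

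$$\exp(-c\delta m\ell^3/256)=n^{-cC_0m/256}.$$

For large $C_0$, the sum over all records is at most $\frac12\exp(-m)$. Together with the bound for (5), this proves the proposition. $\square$

**Proof of Theorem 3.1:** Assume the conclusion of Proposition 3.1. By cutting it into pieces of at most $m$ steps, we see that a path of at most $3n$ steps has at most $4\delta n$ direct steps.

A run of Algorithm 2.1 is a path. Suppose it makes $p\le n$ pivots. At least $n-m-p$ variables are never basic, and each is pushed once, in a direct step. Any other push without a pivot can be charged to the most recent departure of its variable from the basis, and no departure is charged twice. The run therefore has at most $n+2p\le3n$ steps. Hence $n-m-p\le4\delta n$, which is (3) with $C=4C_0$.

Next consider a run of [1, Algorithm 4.2] on (2), possibly with artificial variables. Let $B^t$ be the set of indices $j$ for which both $x_j^+$ and $x_j^-$ are basic. Independence of the basic columns gives $|B^t|\le m$, and we obtain a path. Each step reduces the number of positive non-basic variables by one, so there are between $n-m$ and $2n$ steps.

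A positive non-basic variable has never been basic and still has value one. If it is moved to zero without a pivot, it stays non-basic at zero for the rest of the run. Every step without a pivot is therefore direct, and (3) follows again. $\square$

## 4 A purification procedure with few pivots

We now show that the exponent 3 cannot be increased. Let $m\ge2$, and let $A$ be any matrix of rank $m$. Choose a basis $B$ that maximizes $|\det A_B|$, and put $W=A_B^{-1}A$, with columns $w_j$. Every square submatrix of $W$ has determinant at most one in absolute value.

### 4.1 Pairing the columns

The first lemma is a case of a result of Matoušek, Nikolov and Talwar [13]. We include the short argument.

**Lemma 4.1** *We have $W=UZ$, where the rows of $U$ have norm at most $\gamma=3(1+\ln m)$ and the columns $z_j$ of $Z$ have norm at most one.*

**Proof:** Take $P,Q$ as in (F3), and let $\sigma_1\ge\cdots\ge\sigma_m$ be the singular values of $P^{1/2}WQ^{1/2}$. By the Cauchy–Binet formula, $(\sigma_1\cdots\sigma_k)^2$ is at most the sum of its squared $k\times k$ minors. That sum is at most

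$$\Big(\sum_{|I|=k}\prod_{i\in I}P_{ii}\Big)\Big(\sum_{|J|=k}\prod_{j\in J}Q_{jj}\Big)\le\frac1{(k!)^2}.$$

Thus $\sigma_k\le(k!)^{-1/k}\le3/k$. Sum over $k$ and apply (F3). $\square$

Define

$$\sigma=\frac1{100\gamma\sqrt{2\ln(4m)}},\qquad N=\Big\lceil6\exp\Big(\frac1{2\sigma^2}\Big)\Big\rceil=\exp(O(\ln^3m)).$$

The next lemma is a version for sequences of the dual Sudakov inequality [15]. Its proof uses a walk that preserves a truncated Gaussian law. Liu, Sah and Sawhney [12] used a walk that preserves a Gaussian law for online vector balancing.

**Lemma 4.2** *Let $J_1,\ldots,J_T$ be disjoint sets of $N$ indices each. There is a family of at least $\exp(T)$ sequences in $J_1\times\cdots\times J_T$, any two of which satisfy*

$$\Big\|\sum_{t\le k}(w_{j_t}-w_{j'_t})\Big\|_\infty\le\frac1{50},\qquad k=1,\ldots,T. \tag{12}$$

**Proof:** Let $\nu$ be the law $N(0,\sigma^2I)$, and let $D=\{s:\|Us\|_\infty\le1/100\}$. A union bound over the rows of $U$ gives $\nu(D)\ge1/2$. Let $\mu$ be $\nu$ conditioned on $D$.

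Draw $S_0$ from $\mu$. At stage $t$, draw $i_t$ uniformly from $J_t$, independently of the past, and put $Y_t=S_{t-1}+z_{i_t}$. With fresh randomness, draw $j_t$ from the conditional law of $i_t$ given $Y_t$, and put $S_t=Y_t-z_{j_t}$. The pairs $(Y_t,i_t)$ and $(Y_t,j_t)$ have the same law. By induction, every $S_t$ has law $\mu$ and so lies in $D$ almost surely.

The mutual information of $i_t$ and $Y_t$ is at most the average, over $i\in J_t$, of the relative entropy of the law of $S_{t-1}+z_i$ with respect to $\nu$. Since $\mu$ has mean zero, this relative entropy equals

$$\ln\frac1{\nu(D)}+\frac{\|z_i\|^2}{2\sigma^2}\le\ln2+\frac1{2\sigma^2}.$$

The conditional entropy of $i_t$ given $Y_t$ is therefore at least $\ln N-\ln2-1/(2\sigma^2)>1$.

The variables $S_0,i_1,\ldots,i_T,j_1,\ldots,j_{t-1}$ determine $Y_t$, and $j_t$ depends on them only through $Y_t$. By the chain rule, the entropy of $(j_1,\ldots,j_T)$ given $(S_0,i_1,\ldots,i_T)$ exceeds $T$. Hence, for some value of the latter, at least $\exp(T)$ sequences have positive probability and keep every $S_k$ in $D$. For two of them, the sum in (12) is $U(S'_k-S_k)$. $\square$

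Put $\eta=1/(100mN)$ and $T=\lceil m\ln(1/\eta)\rceil+1$.

**Lemma 4.3** *In any set $J$ of indices, all but fewer than $NT$ can be arranged in a list of disjoint ordered pairs $(j,j')$ with the following property. All partial sums of the vectors $w_j-w_{j'}$ have maximum norm at most $1/25$, and their total has maximum norm at most $1/(50N)$.*

**Proof:** If $|J|\ge NT$, apply Lemma 4.2 to $T$ disjoint subsets of $J$. The totals $\sum_tw_{j_t}$ of the resulting sequences lie in a cube of side $1/50$. This cube can be covered by at most $\eta^{-m}<\exp(T)$ cubes of side $\eta$. Thus two distinct sequences have totals within $\eta$ of each other.

Delete the positions at which these two sequences agree. What remains is a nonempty block of disjoint pairs, with partial sums at most $1/50$ and total at most $\eta$. Remove its indices from $J$, and repeat until fewer than $NT$ remain.

Interchanging the members of every pair in a block negates all its sums. By (F4), we can orient the blocks so that the accumulated total after each block is at most $2m\eta=1/(50N)$. Their concatenation is the required list. $\square$

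### 4.2 The procedure

**Theorem 4.1** *For every $m\ge2$, every $n$, and every $A\in R^{m\times n}$ of rank $m$, Algorithm 2.1 has a run, possibly using exchanges, with $\exp(O(\ln^3m))$ pivots. The implied constant is absolute.*

**Proof:** By Lemma 4.2 with a single set, any $N$ columns of $W$ include two at distance at most $1/50$ in the maximum norm. Take a maximal family of non-basic columns with pairwise distances greater than $1/50$, and assign each non-basic column to a nearest member. This gives fewer than $N$ clusters, each of diameter at most $1/25$.

Start from $B$ and process the clusters in turn. Between clusters the basis will be $B$. We show that each cluster changes $x_B$ by at most $1/(25N)$ in the maximum norm. Thus $\|x_B\|_\infty\le1/25$ whenever a cluster is begun.

For a cluster $J$, choose $i\in B$ and $q\in J$ to maximize $|w_{iq}|$. If $|w_{iq}|\le1/2$, put $B'=B$. Otherwise exchange $i$ with $q$ to obtain $B'$. In the second case, the matrix $R=A_{B'}^{-1}A_B$ acts by

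$$(Rv)_q=\frac{v_i}{w_{iq}},\qquad (Rv)_l=v_l-\frac{w_{lq}}{w_{iq}}v_i\quad(l\in B\setminus\{i\}).$$

In both cases $\|Rv\|_\infty\le2\|v\|_\infty$.

Apply Lemma 4.3 to $J\setminus\{q\}$. For each pair $(j,j')$, push $x_j$ to $-1$ and $x_{j'}$ to $1$. These pushes add $Rw_j$ and $-Rw_{j'}$ to $x_{B'}$. Before and after each pair we have $\|x_{B'}\|_\infty\le3/25$. It remains to check the solution between the two pushes.

If $B'=B$, its basic components are at most $3/25+1/2$ in absolute value. If $B'\ne B$, then $Rw_q$ is the unit vector with index $q$. For every $j\in J$, component $q$ of $Rw_j$ therefore lies in $[23/25,1]$, and its other components are at most $2/25$ in absolute value. Push $j$ first if $x_q\le0$, and $j'$ first otherwise. The intermediate solution is then feasible. Hence no push in the list needs a pivot.

The whole list changes $x_{B'}$ by at most $1/(25N)$. If $B'\ne B$, restore $B$ by an exchange, noting that $x_i$ has not moved. This establishes the claim about $x_B$.

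After the last cluster, at most $N^2T$ non-basic variables lie strictly between their bounds. Push them in any order. The total number of pivots is at most $2N+N^2T=\exp(O(\ln^3m))$. $\square$

**Corollary 4.1** *Let $p(m)$ be the maximum, over all $n$ and all $A\in R^{m\times n}$ of rank $m$, of the least number of pivots in a run of Algorithm 2.1 with exchanges allowed. Then $p(m)=\exp(\Theta(\ln^3m))$ as $m\to\infty$.*

**Proof:** Theorem 4.1 gives the upper bound. For $n=\lfloor\exp(\ln^3m/(4C))\rfloor$, Theorem 3.1 gives a matrix that requires at least $n/2$ pivots. $\square$

For Gaussian matrices, the threshold can be located without using exchanges. It therefore applies to [1, Algorithm 4.2] itself.

**Theorem 4.2** *Let $A$ be a Gaussian $m\times n$ matrix with $n\ge m^4$. With probability tending to one as $m\to\infty$, Algorithm 2.1 has a run without exchanges that makes at most $2mn^{15/16}+\exp(O(\ln^3m))$ pivots.*

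**Proof:** Assume the event in (F5), and put $t_0=\sqrt{(\ln n)/2}$. Write row $i$ of $A_B^{-1}$ as $u_i^T/\rho_i$, with $\|u_i\|=1$ and $\rho_i>0$. Since $\Pr(|N(0,1)|>t_0)>n^{-1/3}$, some column has $|u_i^Ta_j|>t_0$. All entries of $W$ are at most one in absolute value, so $\rho_i>t_0$.

Thus $|w_{ij}|>1/2$ implies $|u_i^Ta_j|>t_0/2$. By (F5), this happens for at most $2n^{15/16}$ columns in each row.

Apply Lemma 4.3 to the non-basic columns with $\|w_j\|_\infty\le1/2$, and push the resulting pairs as above. Throughout, $\|x_B\|_\infty\le1/25+1/2$, so no pivot occurs. At most $2mn^{15/16}+NT$ pushes remain. $\square$

## 5 Conclusions

We have shown that one pivot per step, the charge made in [1], is asymptotically unavoidable on Gaussian problems of the form (1) when $n\ge2m$ and $\ln n=o(\ln^3m)$. No choice of initial basis, order or direction helps, even with complete foresight. For problems of this form, with exchanges allowed, the best rule needs $\exp(\Theta(\ln^3m))$ pivots in the worst case.

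Here $m$ does not count the bounds, and the number of pivots needed never exceeds $n-m$. The result is therefore consistent with the strong polynomiality of purification. It is also asymptotic, and our constants give no estimate at practical problem sizes.

The obstacle is that non-basic variables move one at a time. Suppose instead that we tie the variables of (1) into $2m$ groups, purify the aggregated problem, halve the at most $m$ groups that remain fractional, and repeat. This uses $O(m\log n)$ pivots on aggregated columns, and is the recombination idea of Litterer and Lyons [10]. Our lower bound does not cover such methods, or the complementarity procedure of [1, Algorithm 4.1], which also moves many variables together.

The upper bounds assert that good runs exist, but do not find them efficiently. We leave open whether Theorem 4.1 holds without exchanges, and whether it extends to starting solutions away from the midpoint of the bounds.

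## References

[1] E.D. Andersen and Y. Ye. Combining interior-point and pivoting algorithms for linear programming. *Management Sci.*, 42(12):1719–1731, 1996.

[2] E. Bach, Y. Disser, S. Huiberts, and N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.

[3] I. Bárány and V.S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.*, 41:1–9, 1981.

[4] P.A. Beling and N. Megiddo. Using fast matrix multiplication to find basic solutions. *Theoret. Comput. Sci.*, 205:307–316, 1998.

[5] R.E. Bixby and M.J. Saltzman. Recovering an optimal LP basis from an interior point solution. *Oper. Res. Lett.*, 15(4):169–178, 1994.

[6] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland, 2001.

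[7] D. Ge, C. Wang, Z. Xiong, and Y. Ye. From an interior point to a corner point: Smart crossover. arXiv:2102.09420.

[8] V. Klee and G.J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[9] T. Lee, A. Shraibman, and R. Špalek. A direct product theorem for discrepancy. In *Proc. 23rd IEEE Conference on Computational Complexity*, pages 71–80, 2008.

[10] C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 22(4):1301–1327, 2012.

[11] T. Liu and H. Lu. A new crossover algorithm for LP inspired by the spiral dynamic of PDHG. arXiv:2409.14715.

[12] Y.P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. In *Proc. 13th Innovations in Theoretical Computer Science Conference*, 2022.

[13] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020(3):751–780, 2020.

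[14] N. Megiddo. On finding primal- and dual-optimal bases. *ORSA J. on Comput.*, 3(1):63–65, 1991.

[15] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.*, 97(4):637–642, 1986.

[16] K.F. Roth. On irregularities of distribution. *Mathematika*, 1:73–79, 1954.

[17] E. Rothberg. Empirical asymptotic runtime analysis of linear programming algorithms. arXiv:2604.16192, 2026.

[18] S.J. Szarek. Condition numbers of random matrices. *J. Complexity*, 7(2):131–149, 1991.

[19] V.N. Vapnik and A.Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2):264–280, 1971.
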